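\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tied}{\mathrm{tied}}

\title{On Non-linear Decoders and Weight Tying\\ in Auto-Encoder Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auto-encoder can be read as a signal recovery device: the decoder generates data from a sparse hidden signal, and the encoder tries to get that signal back in one pass. With a linear decoder, recovering every binary signal that has at most $k$ of its $m$ units active is known to take nearly $k^2\log m$ data dimensions. We ask what happens when the decoder has an activation function. With a Sigmoid decoder the answer is exactly $2k$, for every $m>2k$. When the units are independently active with a small probability $p$, there is a sharp threshold at $2pm$. For polynomially sparse signals and noise of any size between $1/m$ and $1/4$, the one-pass encoder needs only a constant factor more dimensions than any recovery algorithm. Tying the weights gives a different answer. For fixed $k\ge2$ it is $2^{\Theta(k)}\log\log m$, it is governed by the order dimension of two levels of the Boolean lattice, and no monotone activation does better. Finally, ReLU decoders need $\Omega(\log m)$ dimensions, and so do tied Sigmoid decoders whose rows have unit length.
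\end{abstract}

\section{Introduction}
An auto-encoder (AE) is usually studied as a map from data to a code and back. \citet{arpit} proposed to run it in the opposite order, $\bh\mapsto\bx\mapsto\hat\bh$, and to ask when the encoder returns the sparse signal $\bh$ from which the decoder generated $\bx$. Their guarantees hold for tied, incoherent weights with rows of unit length. They take the decoder to be linear, regarding this as the more general case. They also announce an extension to non-linear data generation, but give no theorem for it.

In this paper we ask whether a decoder non-linearity can \emph{help} recovery. We find that it removes the dependence on the number of hidden units altogether: a Sigmoid decoder needs no more data dimensions than a completely unrestricted way of generating the data. We also find that weight tying, which costs little for linear decoders, now has an unbounded price, and we identify that price with a classical combinatorial quantity. Our results concern the existence of parameters. We make no claim that training finds them.

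\section{Sparse Signal Recovery with a Non-linear Decoder}
With a linear decoder the data is $\bx=\bW^T\bh$, where $\bW\in\R^{m\times n}$, and each hidden unit thresholds a linear function of $\bx$. Every active unit then adds interference to every other unit. Incoherent tied weights control this interference for all $k$-sparse binary signals once $n=O(k^2\log m)$. \citet{garg} show that $n=\Omega(k^2\log(m/k)/\log k)$ is necessary when $k$ is at most a small power of $m$, whether or not the weights are tied and whichever monotone activation the \emph{encoder} uses. For units that are independently active with probability $p$, the guarantee of \citet{ivanitskiy} needs $n$ of order $pm\log m$.

A decoder activation applies one fixed scalar function to each of the $n$ coordinates. It adds no information about $\bh$ and no width. It can, however, change which functions of $\bh$ are linear in the data. So \emph{how many data dimensions does an AE need when its decoder is non-linear? And how does the answer depend on the activation, on tying the weights, and on the length of the rows?}

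\section{Data Generation Process}
We consider data of the form
\begin{equation}\label{eq:gen}
\bx=s_d(\bW^T\bh+\bb_d)+\be ,
\end{equation}
where $\bh\in\{0,1\}^m$ is the signal, $\bW\in\R^{m\times n}$ has rows $\bW_1,\dots,\bW_m$, and $s_d$ acts on each coordinate. The noise $\be$ is zero unless stated otherwise. We identify $\bh$ with its support $S$ and write $\bx(S)$ for the noiseless data. The Sigmoid is $\sigma(t)=1/(1+e^{-t})$.

\begin{definition}
The \textbf{recovery mechanism} is $\hat\bh=\sigma(g(\bx))$, where $g(\bx)=\bU\bx+\bb_e$ and $\bU\in\R^{m\times n}$. It \textbf{recovers} $\bh$ if $g_i(\bx)>0$ for all $i\in S$ and $g_i(\bx)<0$ for all $i\notin S$, so that rounding $\hat\bh$ gives $\bh$. It is \textbf{tied} if $\bU=\bW$.
\end{definition}

Let $N_{s_d}(m,k)$ be the least $n$ for which one choice of $\bW,\bb_d,\bU,\bb_e$ recovers every $S$ with $|S|\le k$. Let $N^{\tied}_{s_d}(m,k)$ be the same quantity with tied weights. For random signals we use the binary case of the bounded independent non-negative sparse (BINS) model of \citet{arpit}.

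\begin{assumption}\label{as:bins}
The units $h_j$ are independent, and each equals $1$ with probability $p$.
\end{assumption}

Two properties of the activation will matter.

\begin{definition}
An activation $s$ is of \textbf{exponential type} if $e^t$ is a pointwise limit of functions $c\,s(at+b)+c'$ with $a\ne0$. It is \textbf{saturating} if it is strictly increasing and, at $+\infty$ or at $-\infty$, approaches a finite limit at the rate $O(1/|t|)$ or faster.
\end{definition}

The Sigmoid has both properties, the first because $e^B\sigma(t-B)\to e^t$ as $B\to\infty$. So do tanh, softplus and ELU. SiLU and GELU are of exponential type, while arctan and softsign are saturating. ReLU has neither property.

\section{Signal Recovery Analysis}
We treat untied weights first, then tied weights, and then piecewise linear decoders. The proofs are in the appendix.

\subsection{Recovery with Untied Weights}
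We begin without noise.

\begin{theorem}[Noiseless Binary Signal Recovery]\label{th:2k}
Let $m>2k\ge2$. If $s_d$ is of exponential type, then
\[
N_{s_d}(m,k)=2k .
\]
This is attained with $\bU=\bW\bM$ for some $n\times n$ matrix $\bM$. No way of assigning data vectors to signals allows $n<2k$. If $s_d$ is only assumed to be $C^\infty$ and non-polynomial on some open interval, then $N_{s_d}(m,k)\le4k^2$.
\end{theorem}

\textbf{Analysis}: The exponential turns the sum $\sum_{j\in S}\bW_j$ into a product. With logarithmic weights, the coordinates of $\bx$ become values of the polynomial $\prod_{j\in S}(1-\alpha_jz)^2$, where $\alpha_j$ is a label of unit $j$. Interpolation is linear, so unit $i$ can evaluate this polynomial at $1/\alpha_i$. The result is zero when $i\in S$ and positive otherwise. An active unit therefore sees no interference at all.

The form $\bU=\bW\bM$ says that the tied mechanism suffices if the data may first be pre-processed linearly. For the Sigmoid our rows are short, so one extra coordinate, ignored by $\bM$, also gives them unit length.

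A random signal need only be recovered with high probability, which might allow fewer dimensions. To first order it does not.

\begin{theorem}[Sharp Threshold for Independent Units]\label{th:bins}
Under Assumption \ref{as:bins}, let $p\to0$ and $pm\to\infty$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\ge(2+\epsilon)pm$ and $s_d$ is of exponential type, some AE recovers $\bh$ with probability tending to $1$.
\item[(b)] If $n\le(2-\epsilon)pm$, every recovery mechanism succeeds with probability tending to $0$, however the data is generated from $\bh$.
\end{enumerate}
\end{theorem}

The construction behind these theorems needs very precise data. The next result gives the exchange rate between precision and dimension.

\begin{theorem}[Noisy Binary Signal Recovery]\label{th:noise}
Let $s_d=\sigma$ and $0<\tau\le1/4$.
\begin{enumerate}
\item[(a)] Let $\bh$ have any distribution on binary vectors with at most $k$ ones, let $0<\delta<1$, and put $L=\ln(m/\delta)$. There is an AE with
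\[
n\le C\Big(k+L+\frac{kL}{\ln(1/\tau)}\Big),
\]
where $C$ is an absolute constant, such that with probability at least $1-\delta$ the signal is recovered under every noise vector with $\|\be\|_\infty\le\tau$.
\item[(b)] Let $\bh$ follow Assumption \ref{as:bins}, and let $\be$ be independent of $\bh$ and uniform on $[-\tau,\tau]^n$. Then every estimator of $\bh$ from $\bx$ is correct with probability at most $\Pr(|S|<pm/2)+p^{pm/2}\tau^{-n}$.
\end{enumerate}
\end{theorem}

\textbf{Analysis}: Let $p=m^{-\gamma}$ with $\gamma\in(0,1)$ fixed, and ask for success probability $0.99$. Apply part (a) with $k=\lceil2pm\rceil$ and $\delta=1/200$ to $\bh$ conditioned on $|S|\le k$. Together with part (b) and Theorem \ref{th:bins}(b), this shows that the least dimension of a Sigmoid AE is
\begin{equation}\label{eq:rate}
n=\Theta\Big(pm\Big(1+\frac{\ln m}{\ln(1/\tau)}\Big)\Big),
\end{equation}
with constants that depend only on $\gamma$. For $\tau\ge1/m$, part (b) alone gives the matching lower bound, so it holds for all algorithms. Part (a) also covers noise added inside the activation, because $\sigma$ is a contraction.

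\begin{framed}
\noindent A Sigmoid decoder with untied weights needs two data dimensions per active unit, whatever the number of hidden units. For random signals, $O(1)$ dimensions per active unit still suffice when the noise is polynomially small.
\end{framed}

\subsection{Recovery with Tied Weights}
Call a family of linear orders on $[m]$ \emph{$k$-suitable} if, for every $S$ with $|S|\le k$ and every $i\notin S$, one of the orders places $i$ above all elements of $S$. Let $D(m,k)$ be the least size of such a family. It is non-decreasing in $m$. For $m>k\ge2$ it is the order dimension of the poset formed by the $1$-element and $k$-element subsets of $[m]$ \citep{dushnik}.

\begin{theorem}[Tied Signal Recovery]\label{th:tied}
Let $m>k\ge1$.
\begin{enumerate}
\item[(a)] If $s_d$ is saturating, then $N^{\tied}_{s_d}(m,k)\le D(m,k)$. This is attained with $\bb_d=0$ and with all weights of one sign.
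\item[(b)] Let $s_d$ be any non-decreasing function. If a tied AE with $n$ data dimensions recovers every $S$ with $|S|\le k$, then $n\ge D(\lceil m/2^n\rceil,k)$. If all weights have one sign, then $n\ge D(m,k)$.
\end{enumerate}
\end{theorem}

\textbf{Analysis}: For weights of one sign and a saturating activation, the answer is exactly $D(m,k)$. Mixed signs can multiply the number of hidden units by at most $2^n$. This is a small factor, since for fixed $k$ that number is doubly exponential in $n$. Indeed, for fixed $k\ge2$ and $m\to\infty$,
\begin{equation}\label{eq:D}
(2^{k-2}-o(1))\log_2\log_2m\ \le\ D(m,k)\ \le\ (k+1)2^{k+1}\log_2\log_2m
\end{equation}
\citep{spencer,kierstead}, and $D(m,2)=(1+o(1))\log_2\log_2m$ \citep{spencer,hosten}.

\begin{corollary}\label{cor:tied}
Fix $k\ge2$ and a saturating $s_d$. For all large $m$,
\[
D(\lceil\sqrt m\,\rceil,k)\le N^{\tied}_{s_d}(m,k)\le D(m,k),
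\]
and the lower bound holds for every non-decreasing activation. Hence $N^{\tied}_{s_d}(m,k)=2^{\Theta(k)}\log\log m$ and $N^{\tied}_{s_d}(m,2)=(1+o(1))\log_2\log_2m$.
\end{corollary}

The obstruction is domination. A tied unit $i$ responds monotonically to the data in the directions given by its own weights. If other units jointly exceed $\bW_i$ in every coordinate, they switch unit $i$ on. The construction shows that, for weights of one sign, nothing else stands in the way.

\begin{remark}
The construction also finds the support of every $k$-sparse signal whose non-zero entries lie in $[h_{\min},1]$, for any given $h_{\min}>0$.
\end{remark}

Our tied weights grow geometrically along each order for arctan, and like a tower of exponentials for the Sigmoid. Some growth is unavoidable.

\begin{proposition}[Rows of Unit Length]\label{pr:unit}
If a tied AE with $s_d=\sigma$ and $\|\bW_j\|_2\le1$ for all $j$ recovers every $S$ with $|S|\le2$, then $m\le2\cdot438^n$.
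\end{proposition}

\begin{framed}
\noindent With a Sigmoid decoder and fixed $k\ge2$, tying the weights raises the dimension from $2k$ to $\Theta(\log\log m)$. Requiring rows of unit length as well raises it to $\Omega(\log m)$.
\end{framed}

\subsection{Piecewise Linear Decoders}
By Theorem \ref{th:2k}, any smooth non-polynomial piece of $s_d$ makes the dimension independent of $m$. Corners do not have this effect.

\begin{theorem}[Piecewise Linear Bound]\label{th:pl}
Suppose that $\R$ can be partitioned into $q$ intervals on each of which $s_d$ is affine. If an AE, tied or not, recovers every $S$ with $|S|=2$, then $m\le2(3q)^n$.
\end{theorem}

\textbf{Analysis}: Continuity is not assumed, so this covers threshold units as well as ReLU, leaky ReLU and hard tanh. Each needs $n=\Omega(\log m)$ for $k=2$. Softplus can be made uniformly as close to ReLU as we wish, yet it needs only $n=4$.

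\subsection{Connections with existing work}
\textbf{The encoder problem}: Reproducing one-hot vectors through a narrow Sigmoid layer is a classical benchmark. \citet{kruglyak} showed that two units suffice, and \citet{phatak} showed that two are needed. This is the case $k=1$ of Theorem \ref{th:2k}. \citet{melkman} study the compression of general sets of binary vectors by threshold networks. \citet{maass} gave an early separation between Sigmoid and threshold circuits.

\textbf{Neighborly embeddings}: If the vector for each set $S$ may be chosen freely, then squared polynomials show that $2k$ dimensions suffice \citep{gale}. \citet{grivas} use this for multi-label output layers. \citet{wang} prove that the exact dimension for retrieval is $\min(2k,m-1)$, and they leave aside the case where a network must compute the vector from the set. The lower bound in Theorem \ref{th:2k} is the same Radon argument and is not new. What is new is that a sum of $2k$-dimensional vectors followed by one fixed activation already attains it, together with the noisy rate \eqref{eq:rate}.

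\textbf{Linear decoders}: The model of \citet{arpit} is now studied under the name of superposition \citep{elhage}. Theorem \ref{th:2k} shows that the bound of \citet{garg} fails once the data passes through a single Sigmoid. Theorem \ref{th:bins} removes the factor $\log m$ from the guarantee of \citet{ivanitskiy}, at the cost of a non-linear decoder and untied weights. \citet{arora} consider non-linear generation with random tied weights and prove approximate recovery. They do not ask for the least dimension.

\textbf{Sketching}: Describing a set by values of its characteristic polynomial is the idea behind set reconciliation \citep{minsky}. Theorem \ref{th:noise} combines it with the hashing of \citet{bloom}. Our tied construction records the top element of $S$ in each order, as min-wise hashing does \citep{broder}. We know of no earlier link between weight tying and order dimension.

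\textbf{Proof techniques}: We borrow finite differences of a smooth activation from \citet{mhaskar}, random sampling from \citet{clarkson}, and the packing of shrunken copies of a convex body from \citet{danzer}.

\section{Verification on Small Cases}
We report no experiments. The following two examples for $k=2$ can be checked directly.

\subsection{Four Dimensions with Untied Weights}
Take $s_d=\exp$, $\bb_d=0$ and $W_{jl}=2\ln(1+jl)$ for $l=1,\dots,4$. Then $x_l=Q(l)$, where $Q(z)=\prod_{j\in S}(1+jz)^2$. Since $Q(0)=1$, the polynomial $Q$ is an affine function of $\bx$. Put $g_i=\frac12-i^4Q(-1/i)$. For $S=\{3,7\}$ the data is $\bx=(1024,\,11025,\,48400,\,142129)$, and
\[
g_i=\tfrac12-(i-3)^2(i-7)^2 .
\]
This is positive exactly for $i=3$ and $i=7$, however large $m$ is.

\subsection{Seven Dimensions with Different Decoders}
\citet{hosten} show that $D(m,2)\le7$ if and only if $m\le1{,}422{,}564$. Theorems \ref{th:2k}, \ref{th:tied} and \ref{th:pl} then give the following for $n=7$.
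\begin{center}
\begin{tabular}{lll}
\toprule
Decoder & Weights & Largest number of hidden units\\
\midrule
Linear & tied or untied & at most $4{,}374$\\
ReLU & tied or untied & at most $559{,}872$\\
Sigmoid & tied, of one sign & exactly $1{,}422{,}564$\\
Any non-decreasing & tied & at most $182{,}088{,}192$\\
Sigmoid & untied & unbounded\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
We studied AE signal recovery when the decoder is non-linear. 1) A Sigmoid decoder attains the dimension $2k$, which no generation process can improve, and $2pm$ is the sharp threshold for independent sparse units. 2) Under bounded noise the dimension follows the rate \eqref{eq:rate}. 3) With tied weights and a monotone activation, the dimension is governed by $D(m,k)$, and for fixed $k$ the optimum is of order $\log\log m$. 4) Piecewise linear decoders, and tied Sigmoid decoders with unit rows, need $\Omega(\log m)$ dimensions.

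Three questions remain open. Theorem \ref{th:tied}(b) says nothing about weights of mixed sign when $m\le2^n$. Theorem \ref{th:pl} does not determine the dependence on $k$. Finally, we do not know whether a non-linear decoder helps in recovering the amplitudes of a continuous signal.

\newpage
\appendix
\begin{center}\textbf{\large Appendix}\end{center}
\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{th:2k}}]
\emph{The exponential activation.} Fix distinct positive numbers $\alpha_1,\dots,\alpha_m$. For $|S|\le k$ write
\[
Q_S(z)=\prod_{j\in S}(1-\alpha_jz)^2=1+\sum_{r=1}^{2k}q_r(S)z^r ,
\]
and define
\begin{equation}\label{eq:G}
G_i(S)=\alpha_i^{2k+1}Q_S(1/\alpha_i)=\alpha_i^{2k+1}+\sum_{r=1}^{2k}\alpha_i^{2k+1-r}q_r(S).
\end{equation}
Then $G_i(S)=0$ for $i\in S$. There are finitely many pairs $(i,S)$, so for some $\eta>0$ we have $G_i(S)\ge2\eta$ whenever $i\notin S$.

Let $\ell_j(z)=-2\sum_{r=1}^{2k}(\alpha_jz)^r/r$, the Taylor polynomial of $\ln(1-\alpha_jz)^2$. For a small $\epsilon>0$ put $W_{jl}=\ell_j(l\epsilon)$, where $l=1,\dots,2k$. As $\epsilon\to0$,
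\begin{equation}\label{eq:v}
v_l(S):=\exp\Big(\sum_{j\in S}W_{jl}\Big)=1+\sum_{r=1}^{2k}l^r\,\epsilon^rq_r(S)+O(\epsilon^{2k+1}).
\end{equation}
The matrix $(l^r)_{1\le l,r\le2k}$ is invertible and does not depend on $\epsilon$. Apply its inverse to $(v_l-1)_l$ and divide the $r$th entry by $\epsilon^r$. This gives affine functions $\hat q_r$ of $v$ with $\hat q_r=q_r(S)+O(\epsilon)$. Let $\hat G_i$ be the right side of \eqref{eq:G} with $\hat q_r$ in place of $q_r$, and set $g_i=\eta-\hat G_i$. For small enough $\epsilon$ we have $|\hat G_i-G_i|<\eta$ for all $i$ and $S$, so every $S$ is recovered.

Let $\mathbf V$ be the $m\times2k$ matrix with entries $V_{ir}=\alpha_i^r$. By \eqref{eq:G}, the columns of $\bU$ lie in the column space of $\mathbf V$. Also $\bW=\mathbf V\mathbf Z$, where the matrix $Z_{rl}=-2(l\epsilon)^r/r$ is invertible. Hence $\bU=\bW\bM$ for some $\bM$.

\emph{Activations of exponential type.} Now keep $\epsilon$ fixed. Recovery consists of finitely many strict inequalities, involving finitely many values of $\exp$. It therefore survives when $e^t$ is replaced by a close enough $c\,s_d(at+b)+c'$. Use the decoder weights $a\bW$, give every coordinate the decoder bias $b$, and absorb $c$ and $c'$ into the encoder. Since $a\neq0$, the relation between the column spaces is preserved.

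\emph{Smooth activations.} As $s_d$ is not a polynomial on the given interval, $s_d^{(2k)}$ has no zero on some subinterval. By Rolle's theorem each lower derivative has finitely many zeros there. Choose $b$ with $s_d^{(r)}(b)\ne0$ for $r=1,\dots,2k$, and solve
\[
\sum_{\nu=1}^{2k}c_\nu\nu^r=1/s_d^{(r)}(b),\qquad r=1,\dots,2k .
\]
For a suitable $c_0$, Taylor's theorem gives $c_0+\sum_\nu c_\nu s_d(b+\nu t)=e^t+O(t^{2k+1})$ as $t\to0$. In \eqref{eq:v} the argument of $\exp$ is $O(\epsilon)$. So \eqref{eq:v} remains true when each of the $2k$ exponentials is replaced by this combination of $2k$ data coordinates. The rest of the argument is unchanged.

\emph{The lower bound.} Suppose $n\le2k-1$, so that $m\ge n+2$. The affine functions $g_1,\dots,g_{n+2}$ on $\R^n$ satisfy $\sum_i\lambda_ig_i\equiv0$ for some $\lambda\ne0$. After possibly changing the sign of $\lambda$, the set $S=\{i:\lambda_i>0\}$ has at most $\lfloor(n+2)/2\rfloor\le k$ elements. At a data vector from which $S$ is recovered, $\lambda_ig_i>0$ whenever $\lambda_i\ne0$. This contradicts $\sum_i\lambda_ig_i=0$.
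\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:bins}}]
Put $\kappa=pm$. By Chebyshev's inequality $|S|/\kappa\to1$ in probability. Part (a) follows from Theorem \ref{th:2k} with $k=\lceil(1+\epsilon/4)\kappa\rceil$, leaving any extra coordinates unused.

For (b), add unused coordinates so that $n=2u$, where $u=\lceil(1-\epsilon/2)\kappa\rceil$. Put $K=\lfloor2\kappa\rfloor$. Let $\mathcal F$ be the family of sets $S$ with $|S|\le K$ that the encoder recovers from at least one point of $\R^n$, and fix one such point for each. Enclose these points in the interior of a simplex $\Delta$. Perturb the hyperplanes $g_i=0$ and the facets of $\Delta$ into general position, without changing any sign at the chosen points.

Each $S\in\mathcal F$ has its own cell of the arrangement inside $\Delta$. This cell has a vertex, and at most $K$ of the $g_i$ are positive there. Let $v$ be the number of vertices in $\Delta$ at which at most $K$ of the $g_i$ are positive. Each vertex touches $2^n$ cells, so $|\mathcal F|\le2^nv$.

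Keep each index $i$ independently with probability $1/2$. Let $\mathcal P$ be the part of $\Delta$ on which all kept $g_i$ are non-positive. A vertex counted by $v$ is a vertex of $\mathcal P$ if the functions vanishing there are kept and the positive ones are dropped. This has probability at least $2^{-n-K}$. On the other hand, $\mathcal P$ is empty or is a $2u$-dimensional polytope with $F\le m+n+1\le2m$ facets. By the upper bound theorem \citep{mcmullen}, such a polytope has at most $\frac F{F-u}\binom{F-u}u\le2\binom{2m}u$ vertices. Taking expectations and using $u\ge\kappa/2$,
\[
|\mathcal F|\le2^{2n+K+1}\binom{2m}u\le2^{2n+K+1}(4e/p)^u\le C_1^\kappa\,p^{-u}
\]
for an absolute constant $C_1$.

With probability $1-o(1)$ we have $(1-\epsilon/4)\kappa\le|S|\le K$. Any single set of such a size has probability at most $p^{(1-\epsilon/4)\kappa}$. So the probability of recovery is at most
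\[
o(1)+C_1^\kappa\,p^{\epsilon\kappa/4-1}\le o(1)+(C_1p^{\epsilon/8})^\kappa\to0 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:noise}}]
For (a) we choose the parameters at random. We show that each fixed $S$ with $|S|\le k$ is recovered under all admissible noise with probability at least $1-\delta$. Averaging over $\bh$ then gives one fixed choice of parameters.

There are $T$ tables, each with $B$ buckets. Table $t$ assigns to unit $j$ a uniform bucket $\beta_t(j)\in[B]$ and a uniform angle $\alpha_{tj}\in[0,2\pi)$. All these choices are independent.

\emph{Small noise: $\tau\le e^{-40}$.} Set
\[
r=\min\Big(k,\Big\lfloor\frac{\ln(1/\tau)}{40}\Big\rfloor\Big),\quad
B=\Big\lceil\frac kr\Big\rceil,\quad
T=\Big\lceil\frac Lr\Big\rceil,\quad
R=7r,\quad P=2R+1,\quad\rho=e^{-20r}.
\]
Then $\tau\le\rho^2$ and $P\le15r$. Let $\psi(\theta)=\frac1{16}\sin^2(\theta/2)$, a trigonometric polynomial of degree one, and let $\theta_\nu=2\pi\nu/P$ for $\nu\in[P]$. The data coordinates are indexed by triples $(t,\beta,\nu)$. The weight of unit $j$ on such a coordinate is $\ln\psi(\theta_\nu-\alpha_{tj})$ if $\beta_t(j)=\beta$, and is $0$ otherwise. These weights are almost surely finite. Every decoder bias is $\ln\rho$. Define
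\[
Q_{t\beta}(\theta)=\prod_{j\in S:\ \beta_t(j)=\beta}\psi(\theta-\alpha_{tj})\in[0,1].
\]
Since $\sigma(\ln y)=y/(1+y)$, we have
\begin{equation}\label{eq:x}
\big|x_{t\beta\nu}/\rho-Q_{t\beta}(\theta_\nu)\big|\le\rho+\tau/\rho\le2\rho .
\end{equation}

Let $\lambda_\nu(\alpha)=\frac1P\sum_{|u|\le R}\cos\big(u(\alpha-\theta_\nu)\big)$. Every trigonometric polynomial $f$ of degree at most $R$ satisfies $f(\alpha)=\sum_\nu\lambda_\nu(\alpha)f(\theta_\nu)$. Moreover $\sum_\nu\lambda_\nu(\alpha)^2=1$, so $\sum_\nu|\lambda_\nu(\alpha)|\le\sqrt P$. For unit $i$ and table $t$, put $\beta=\beta_t(i)$ and
\[
Y_{ti}=Q_{t\beta}(\alpha_{ti}),\qquad
\hat Y_{ti}=\frac1\rho\sum_\nu\lambda_\nu(\alpha_{ti})\,x_{t\beta\nu}.
\]
If the bucket contains at most $R$ elements of $S$, the interpolation of $Q_{t\beta}$ is exact. Otherwise $0\le Q_{t\beta}\le16^{-R-1}$ everywhere, so the interpolation error is at most $(\sqrt P+1)16^{-R-1}\le\sqrt P\,e^{-19r}/8$. In both cases \eqref{eq:x} gives
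\[
|\hat Y_{ti}-Y_{ti}|\le\sqrt{15r}\,\big(2e^{-20r}+e^{-19r}/8\big)<\tfrac12e^{-16r}.
\]

The encoder is $g_i=\frac12e^{-16r}-\frac1T\sum_t\hat Y_{ti}$. If $i\in S$, every $Y_{ti}$ is zero, so $g_i>0$. If $i\notin S$, then $g_i<0$ provided that $\frac1T\sum_tY_{ti}\ge e^{-16r}$. It remains to bound the probability that this fails.

For uniform $\theta$, the variable $|\sin(\theta/2)|$ is distributed as $\sin(\pi\xi/2)$ with $\xi$ uniform on $[0,1]$, and $\sin(\pi\xi/2)\ge\xi$. Hence $\E\,\psi(\theta)^{-1/4}\le2\,\E\,\xi^{-1/2}=4$. Let $i\notin S$, and condition on the bucket and angle of $i$. Each $j\in S$ independently contributes a factor to $Y_{ti}$ with probability $1/B$, so
\[
\E\,Y_{ti}^{-1/4}\le(1+3/B)^k\le e^{3r}.
\]
The tables are independent. By the AM--GM inequality and Markov's inequality,
\[
\Pr\Big(\frac1T\sum_tY_{ti}<e^{-16r}\Big)\le\Pr\Big(\prod_tY_{ti}^{-1/4}>e^{4rT}\Big)\le e^{-rT}\le\frac\delta m .
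\]
A union bound over $i$ proves recovery. Finally, $n=TBP\le30k(1+L/r)$, and either $r=k$ or $r\ge\ln(1/\tau)/80$. This gives the stated bound on $n$.

\emph{Large noise: $e^{-40}<\tau\le1/4$.} Take $B=10k$ and $T=\lceil6L\rceil$. Use one coordinate per bucket, with bias $3$, weight $-6$ for the units in the bucket, and weight $0$ for the others. Call a bucket empty if it contains no element of $S$. Since $\sigma(-3)<0.05$, each noisy coordinate differs by less than $0.3$ from the indicator that its bucket is empty.

Let $g_i$ be $0.3$ minus the average of the coordinates of the $T$ buckets of $i$. If $i\in S$, then $g_i>0$. If $i\notin S$, these buckets are independently empty with probability at least $0.9$, and $g_i<0$ if a fraction $0.6$ of them is empty. By Hoeffding's inequality this fails with probability at most $e^{-0.18T}\le\delta/m$. Here $n\le10k+60kL$ and $\ln(1/\tau)<40$, so the bound on $n$ holds again.

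\emph{Part (b).} The data lies in $[-\tau,1+\tau]^n$. An estimator partitions this cube into regions $\Omega_S$ on which it outputs $S$. Given $S$, it is correct with probability at most $\mathrm{vol}(\Omega_S)/(2\tau)^n$. Each $S$ with $|S|\ge pm/2$ has probability at most $p^{pm/2}$. Summing over these sets gives at most $p^{pm/2}(1+1/(2\tau))^n\le p^{pm/2}\tau^{-n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:tied} and Remark 1}]
(a) Replacing $s_d(t)$ by $-s_d(-t)$ and $\bW$ by $-\bW$ leaves $\bW s_d(\bW^T\bh)$ unchanged. So we may assume that $s_d$ saturates at $+\infty$. The function $\phi(t)=s_d(\infty)-s_d(t)$ is positive and decreasing, and $A=\sup_{t\ge0}t\phi(t)$ is finite.

Take a $k$-suitable family of $n=D(m,k)$ orders. Let $\pi_l(j)\in[m]$ be the position of $j$ in order $l$, counted from the bottom. Choose $0=a_0<a_1<\dots<a_m$ one after another so that
\[
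a_u\,\phi(ka_{u-1})>nA+1 .
\]
Set $W_{jl}=a_{\pi_l(j)}$, $\bb_d=0$ and $b_{e,i}=nA+1-s_d(\infty)\sum_lW_{il}$. With $y_l=\sum_jW_{jl}h_j$, the tied encoder computes
\[
g_i=nA+1-\sum_{l=1}^nW_{il}\,\phi(y_l).
\]
If $i\in S$, then $y_l\ge W_{il}$ for all $l$. Each term of the sum is then at most $A$, so $g_i\ge1$. If $i\notin S$, some order $l$ places $i$ above all of $S$. With $u=\pi_l(i)$ we get $y_l\le ka_{u-1}$, so this term exceeds $nA+1$. The other terms are positive, so $g_i<0$.

For amplitudes in $[h_{\min},1]$, an active unit has $y_l\ge h_{\min}W_{il}$. The same proof then works with $A/h_{\min}$ in place of $A$.

(b) Classify the rows of $\bW$ by the set of coordinates in which they are negative. Some class $J$ has at least $m/2^n$ rows, and in each coordinate these rows are all non-negative or all non-positive. If all weights have one sign, take $J=[m]$. For each $l$, order $J$ by increasing $|W_{jl}|$, breaking ties arbitrarily. We claim that these $n$ orders are $k$-suitable, which proves (b).

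Otherwise there are $i\in J$ and $S\subseteq J\setminus\{i\}$ with $|S|\le k$ such that, for every $l$, some $j\in S$ has $|W_{jl}|\ge|W_{il}|$. There is no cancellation within $J$. Hence $\sum_{j\in S}W_{jl}\ge W_{il}$ when $W_{il}>0$, and $\sum_{j\in S}W_{jl}\le W_{il}$ when $W_{il}<0$. Since $s_d$ is non-decreasing,
\[
W_{il}\big(x_l(S)-x_l(\{i\})\big)\ge0\qquad\text{for every }l .
\]
Summing over $l$ and using $\bU=\bW$, we get $g_i(\bx(S))\ge g_i(\bx(\{i\}))>0$. As $i\notin S$, the set $S$ is not recovered.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:tied}}]
The upper bound is Theorem \ref{th:tied}(a). For the lower bound, let $n$ be the dimension of any successful tied AE with a non-decreasing activation. If $n>D(m,k)$ there is nothing to prove. Otherwise \eqref{eq:D} gives $2^n\le\sqrt m$ for large $m$, and Theorem \ref{th:tied}(b) gives $n\ge D(\lceil\sqrt m\,\rceil,k)$. The asymptotic statements follow from the quoted bounds on $D$, because $\log_2\log_2\sqrt m=\log_2\log_2m-1$.
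\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:unit}}]
Let $\mathbf v_j$ be the vector with entries $\sqrt{\sigma'(b_{d,l})}\,W_{jl}$. It is non-zero, since $\{j\}$ and $\emptyset$ must give different data. Put $\epsilon=e^{-4}/2$. By the usual volume bound for nets, the unit sphere of $\R^n$ can be split into at most $(1+4/\epsilon)^n\le438^n$ parts of diameter at most $\epsilon$.

If $m>2\cdot438^n$, three of the vectors have their directions in one part. Call them $\mathbf v_i,\mathbf v_a,\mathbf v_c$, with $\mathbf v_i$ the shortest. Put $\mathbf u=\mathbf v_i/\|\mathbf v_i\|$ and $\lambda=\|\mathbf v_a\|+\|\mathbf v_c\|-\|\mathbf v_i\|$. Then
\[
\mathbf v_a+\mathbf v_c-\mathbf v_i=\lambda\mathbf u+\mathbf z,\qquad
\|\mathbf z\|\le\epsilon(\|\mathbf v_a\|+\|\mathbf v_c\|)\le2\epsilon\lambda .
\]
By the mean value theorem,
\[
x_l(\{a,c\})-x_l(\{i\})=\sigma'(\xi_l)\,(W_{al}+W_{cl}-W_{il}),\qquad|\xi_l-b_{d,l}|\le2 .
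\]
As $|(\ln\sigma')'|\le1$, the diagonal matrix $\Lambda$ with entries $\sigma'(\xi_l)/\sigma'(b_{d,l})$ has these entries in $[e^{-2},e^2]$. Therefore
\[
g_i(\bx(\{a,c\}))-g_i(\bx(\{i\}))=\|\mathbf v_i\|\,\mathbf u^T\Lambda(\lambda\mathbf u+\mathbf z)\ge\|\mathbf v_i\|\,\lambda\,(e^{-2}-2\epsilon e^2)=0 .
\]
So unit $i$ is on for the signal $\{a,c\}$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:pl}}]
Classify each unit $j$ by the intervals that contain the $n$ coordinates of $2\bW_j+\bb_d$. Some class $J$ has at least $m/q^n$ units. We show that $|J|\le2\cdot3^n$, and we may assume $|J|\ge3$.

Put $\mathbf z_j=s_d(2\bW_j+\bb_d)$. For distinct $a,c\in J$, the vector $\bW_a+\bW_c+\bb_d$ is the midpoint of $2\bW_a+\bb_d$ and $2\bW_c+\bb_d$. Hence $\bx(\{a,c\})=(\mathbf z_a+\mathbf z_c)/2$. So $g_i(\mathbf z_a)+g_i(\mathbf z_c)$ is positive if $i\in\{a,c\}$ and negative otherwise.

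Fix $i\in J$ and let $f=g_i(\mathbf z_i)$. Among the values $g_i(\mathbf z_a)$ with $a\in J\setminus\{i\}$, listed with multiplicity, let $A_0$ be the smallest and let $A_1\ge A_2$ be the two largest. Let $i^*$ be an index attaining $A_1$. Then $f+A_0>0>A_1+A_2$, so $f-A_1>A_2-A_0\ge0$. It follows that on the convex hull $\mathcal K$ of $\{\mathbf z_j:j\in J\}$ the range of $g_i$ has length $\omega=f-A_0$. It also follows that
\[
2(f-A_2)\ge(f-A_2)+(f-A_1)>\omega .
\]
Consequently
\begin{equation}\label{eq:sep}
g_i(\mathbf z_i)-g_i(\mathbf z_a)>\omega/2\qquad\text{for all }a\in J\setminus\{i,i^*\}.
\end{equation}

Consider the shrunken copies $\mathcal K_j=\frac23\mathbf z_j+\frac13\mathcal K\subseteq\mathcal K$. If $\mathcal K_i$ meets $\mathcal K_a$, then $\mathbf z_i-\mathbf z_a$ is half the difference of two points of $\mathcal K$, so $g_i(\mathbf z_i)-g_i(\mathbf z_a)\le\omega/2$. By \eqref{eq:sep}, each copy meets at most one other, so no point lies in more than two copies. Measured in the affine hull of $\mathcal K$, each copy has at least $3^{-n}$ times the volume of $\mathcal K$. Hence $|J|\le2\cdot3^n$.
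\end{proof}

\end{document}
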